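# Uniform Machine Scheduling with Predictions and Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Job size predictions with multiplicative error $\eta$ give an $O(1+\min\{\log\eta,\log m\})$-competitive algorithm for non-clairvoyant makespan minimization with restarts on $m$ uniformly related machines (Zhao, Li, and Zomaya 2022). We determine how far additional information of any kind can improve this guarantee. Suppose a deterministic scheduler knows $\eta$, receives $B$ bits from an oracle that sees the whole instance, and may ask for the exact sizes of $q$ jobs. With no limit on computation, we prove that the optimal competitive ratio is

$$\Theta\left(1+\min\left\{\log\eta,\ \frac{\lambda}{\min\{B+1,\log\lambda\}}\right\}\right),\qquad \lambda=\log\left(4+\frac{m}{B+q+1}\right).$$

Without predictions or queries, $O(\log\log m)$ bits lower the ratio from $\Theta(\log m)$ to $(1+o(1))\log m/\log\log m$. Further bits help very slowly. For fixed $0<\beta<1$, the optimal ratio with $m^\beta$ bits is $(1-\beta+o(1))\log m/\log\log m$, and a constant ratio takes $\Theta(m)$ bits. The lower bounds hold even with preemption.

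## Introduction

A non-clairvoyant scheduler learns the size of a job only by completing it. This is costly on machines of different speeds, because the scheduler cannot tell which jobs need the few fast machines. With restarts, the best deterministic competitive ratio for the makespan is $\Theta(\log m)$ (Shmoys, Wein, and Williamson 1995). Zhao, Li, and Zomaya (2022) reduced it to $O(1+\min\{\log\eta,\log m\})$ when every size is predicted within a factor $\eta$. They discussed the choice of what to predict, and they asked for lower bounds in settings with predictions.

Their scheduler receives one number per job. A better chosen prediction might be shorter and more useful: the optimal makespan, a histogram of sizes, or a list of the largest jobs. In other makespan problems a few bits are enough. For example, a constant number of bits gives ratio $4/3+\varepsilon$ when jobs of known size arrive one by one on identical machines (Albers and Hellwig 2017). To cover every such proposal, we let an oracle send an arbitrary $B$-bit message, and we let the scheduler look up $q$ exact sizes while it runs.

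We find the optimal ratio, up to a constant factor, for all $m,\eta,B,q$. Without predictions or queries it behaves as follows.

| Advice bits $B$ | Optimal deterministic ratio |
|---|---|
| $0$ | $\Theta(\log m)$, previously known |
| $1\le B\le\log\log m$ | $\Theta(\log m/B)$ |
| $14\log\log m\le B\le m^{o(1)}$ | $(1+o(1))\log m/\log\log m$ |
| $m^\beta$, for fixed $0<\beta<1$ | $(1-\beta+o(1))\log m/\log\log m$ |
| $\Omega(m)$ | $\Theta(1)$ |

Now suppose $B+q\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$. If $\log\eta\le\log m/\log\log m$, no message improves the guarantee of Zhao, Li, and Zomaya by more than a constant factor. For larger errors the possible gain grows to a factor $\Theta(\log\log m)$, and $O(\log\log m)$ bits achieve it. We contribute the following.

1. A lower bound against arbitrary advice and adaptive size queries, valid even with preemption. (Theorem 1)
2. A restart algorithm that passes groups of jobs through the machines in a pipeline, using one short seed to choose all the groups. (Theorem 2)
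3. The optimal ratio up to a constant factor for all parameters, and its leading constant when $\lambda\to\infty$, $B\ge14\log\lambda$, and the error is large. (Theorem 3)

## Preliminaries

### Problem Definition

Machines $M_1,\dots,M_m$ have known speeds $s_1\ge\dots\ge s_m>0$, and $S(i)=s_1+\dots+s_i$. Independent jobs $J_1,\dots,J_n$ are available at time $0$. Job $J_j$ has a hidden size $p_j^*>0$ and takes time $p_j^*/s_i$ on $M_i$. A job occupies at most one machine at a time. It may be cancelled and later restarted from the beginning. We write $C^*$ for the optimal non-preemptive makespan.

A scheduler can imitate a run of an already completed job by idling, since it knows that job's size. It can therefore run any procedure *afresh*, as though no job had been completed.

Logarithms are binary. We use the following Chernoff bound (Mitzenmacher and Upfal 2005, Theorem 4.4). If $X$ is binomial and $R\ge6\,\mathbb E X$, then

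$$\Pr[X\ge R]\le2^{-R}.\tag{1}$$

### Predictions, Advice, and Queries

The scheduler has three sources of information.

- **Predictions.** It receives values $p_j$ with $p_j/\eta\le p_j^*\le\eta p_j$, for a known $\eta\in[1,\infty]$. The case $\eta=\infty$ means no predictions.
- **Advice.** At time $0$ it receives $B$ bits, which may be any function of the whole instance.
- **Queries.** It may ask for the exact sizes of $q$ jobs, choosing the jobs and the times adaptively.

Throughout, we write

$$\mu=\frac{m}{B+q+1},\qquad\lambda=\log(4+\mu),\qquad\nu=\min\{B+1,\log\lambda\}.$$

Note that $\lambda\ge2$ and $\nu\ge1$.

### Performance Evaluation

Let $\rho(m,\eta,B,q)$ be the infimum of all $c$ for which some deterministic scheduler and oracle achieve makespan at most $cC^*$ for all speeds, jobs, and admissible predictions. Computation is unrestricted.

A scheduler with $B$ advice bits is a family of $2^B$ advice-free *members*, and on each instance it is charged only for the best member. We may assume that every member makes at most $q$ queries on every input.

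### Related Results

Shmoys, Wein, and Williamson (1995) proved that $\rho(m,\infty,0,0)=\Theta(\log m)$. Our hard instances use their geometric speed classes, and the case $B=q=0$ of our lower bound is essentially their argument. The $\log\eta$ upper bound is due to Zhao, Li, and Zomaya (2022). We know of no published bounds in terms of advice length or number of queries for this problem.

On identical machines, non-clairvoyant makespan has been studied with predicted sizes (Bampis et al. 2023; Chen and Tan 2025) and predicted orders (Xiao, Chen, and Tan 2026). Benomar and Perchet (2024) limit the number of predictions for total completion time. The advice model is surveyed by Boyar et al. (2016). Mikkelsen (2016) showed that sublinear advice is no stronger than randomization for a broad class of problems with repeatable request sequences. The middle rows of our table show a similar effect within a single batch of jobs.

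Our algorithm borrows three tools. Staggered starts come from the random-delay method (Leighton, Maggs, and Rao 1994). Lemma 6 adapts the probabilistic construction of extractors, whose seed length depends on the entropy deficiency of the source rather than on its length (Nisan and Zuckerman 1996; Radhakrishnan and Ta-Shma 2000). Advising a residue class of guesses is a device from online bidding (Angelopoulos et al. 2020).

## Lower Bounds and Algorithms with Limited Advice

### Overview

A hard instance has speed classes whose total capacity shrinks by a large factor from each class to the next faster one. A large job must climb these classes, at about one time unit per class, unless the scheduler promotes it early. Few jobs can be promoted early. If the factor is of order $2^B$, an adversary can hide the large jobs from all members at once. If it is of the order of the number of classes, a random placement defeats each member with overwhelming probability.

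The algorithm exploits the same structure. It divides the jobs into $w$ colors. If each color holds about a $1/w$ share of the large jobs, a color can move in one step to a pool of faster machines with almost $w$ times less total capacity. Different colors occupy different pools at the same time.

The difficulty is to specify balanced colorings with only $O(\log w)$ bits. We recolor the surviving jobs periodically and reuse one seed every time. This works because the sets of survivors do not depend on the seed.

### The Hard Instances

Fix integers $a\ge4$, $h\ge1$, $K\ge2a$, and $b\ge1$. Let $N_i=bK^{h-i}$ for $0\le i\le h$, and take $2N_i$ machines of speed $a^i$. These number at most $4bK^h$. If $m\ge4bK^h$, we reach $m$ machines by adding machines of speed $1$.

There are $N_0$ jobs, each with a size in $\{1,a,\dots,a^h\}$ and with prediction $a^{h/2}$. The predictions are admissible when $\eta\ge a^{h/2}$. If at most $2N_i$ jobs have size $a^i$ for each $i$, then $C^*\le1$.

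**Theorem 1.** *Let $a\ge4$ and $h\ge1$ be integers, and let $K=96a^3\min\{2^B,h\}$. If $\eta\ge a^{h/2}$ and $\mu\ge K^{h+1}$, then*

$$\rho(m,\eta,B,q)\ge(1-3/a)\,h.$$

*This holds even if the scheduler may preempt and migrate jobs without losing work.*

### A Pipelined Testing Procedure

The procedure has two parameters: a power of two $w\ge2$, and an integer $k\ge1$. Its aim is to leave at most $k$ jobs unfinished. Put

$$v=\lceil w/\log w\rceil,\qquad\Lambda=\log(1+2m/k).$$

Then $2\le v\le w\le v^2$.

**Levels.** Let $m_0$ be the largest index with $S(m_0)/s_{m_0}\le k$. Given $m_i$, let $m_{i+1}$ be the smallest index with $S(m_{i+1})>vS(m_i)$, as long as one exists. Let $m_H$ be the last index so defined, and put $m_{-1}=0$. The *pool* of level $i\in\{0,\dots,H\}$ consists of machines $m_{i-1}+1,\dots,m_i$. Define

$$t_i=S(m_i)/s_{m_i}.$$

We have $1\le t_0\le k$ and $t_{i+1}>vt_i$.

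**Epochs.** Each level with $t_i<w^2$ is an epoch by itself. For each $\alpha\in\{w^2\,2^{ew^2}:e=0,1,\dots\}$, the levels with $\alpha\le t_i<2^{w^2}\alpha$, if any, form an epoch with *base* $\alpha$. Every epoch is an interval of levels.

For each base, Lemma 6 below supplies colorings $\chi_\sigma:\{1,\dots,2^{w^2}\alpha\}\to\{1,\dots,w\}$, indexed by seeds $\sigma\in\{1,\dots,w^5\}$.

**Tests.** Given a guess $D$ for $C^*$, set

$$x_i=s_{m_i}D,\qquad R_i=\{j:p_j^*>x_i\},\qquad R_{H+1}=\{1,\dots,n\}.$$

Thus $R_0\subseteq R_1\subseteq\dots\subseteq R_{H+1}$. To *test* a set $G$ at level $i$, let each idle machine of the pool take an untested job of $G$ and run it until it completes or has received $x_i$ work. The survivors are exactly $G\cap R_i$.

> **Algorithm 1: Pipelined testing**
>
> **Require:** a guess $D$ and a seed $\sigma$.
>
> For each epoch $\{\ell,\dots,u\}$, from the highest levels to the lowest:
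>
> 1. Test all of $R_{u+1}$ at level $u$, obtaining $R_u$. If $\ell=u$, go to the next epoch.
> 2. Let $\alpha$ be the base. Stop if $|R_u|>2^{w^2}\alpha$. Otherwise number the jobs of $R_u$ in index order and color them by $\chi_\sigma$.
> 3. Run slots $1,\dots,u-\ell+w-1$. For each color $c$ and each $d=1,\dots,u-\ell$, test the survivors of color $c$ at level $u-d$ during slot $c+d-1$. A slot ends when all its tests end.

The tests within a slot have distinct colors and distinct levels, so they use disjoint jobs and disjoint machines. We allow Algorithm 1 time $\Gamma D$, where

$$\Gamma=\left(1+\frac{22v}{w}\right)\frac{\Lambda}{\log v}+\frac{23\Lambda}{w}+200w.$$

### Online Scheduling with Advice and Queries

The full scheduler takes $k=1+q+\lfloor B/8\rfloor$ and $g=w/2$.

> **Algorithm 2: Scheduling with limited advice**
>
> **Require:** advice consisting of a seed $\sigma$, a residue $z_0\in\{0,\dots,g^2-1\}$, and $4\lfloor B/8\rfloor$ further bits.
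>
> 1. Run $J_1$ to completion on $M_1$. Let $D_0\le C^*$ be the time taken.
> 2. For $z=z_0,z_0+g^2,z_0+2g^2,\dots$, run Algorithm 1 afresh with $D=2^{z/g}D_0$ and seed $\sigma$, cutting it off after time $\Gamma D$. Leave the loop once at most $k$ jobs are unfinished.
> 3. Finish one remaining job, if any, on $M_1$. Query $q$ of the others, or all if fewer remain, and schedule them optimally.
> 4. Schedule the last jobs, at most $\lfloor B/8\rfloor$ of them, using the further bits (Lemma 8).

**Theorem 2.** *There are an absolute constant $c_0$ and numbers $\delta_w$, tending to $0$ as $w\to\infty$, with the following property. Let $w\ge2$ be a power of two such that $w=2$ or $14\log w\le B$. Then Algorithm 2 uses at most $B$ advice bits, at most $q$ queries, and no predictions. With suitable advice, its competitive ratio is at most*

$$(1+\delta_w)\frac{\lambda}{\log w}+c_0w.$$

### The Optimal Competitive Ratio

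The two bounds match.

**Theorem 3.** *(a) For all $m\ge1$, $\eta\in[1,\infty]$, and integers $B,q\ge0$, with absolute implied constants,*

$$\rho(m,\eta,B,q)=\Theta\bigl(1+\min\{\log\eta,\ \lambda/\nu\}\bigr).$$

*(b) If $\lambda\to\infty$, $B\ge14\log\lambda$, and $\log\eta=\omega(\lambda/\log\lambda)$, then*

$$\rho(m,\eta,B,q)=(1+o(1))\,\lambda/\log\lambda.$$

## Analysis

We prove the lower bounds first. There we allow preemption, so a job completes when the total work it has received equals its size. A preemptive scheduler can imitate a restarting one, so the bounds apply to both.

In the hard instances, for $i<h$, the total speed of the machines faster than $a^i$ is

$$\sum_{l>i}2N_la^l\le2N_{i+1}a^{i+1}\sum_{d\ge0}(a/K)^d\le4N_{i+1}a^{i+1}.\tag{2}$$

**Lemma 4 (Bound for short advice).** *Let $K=96a^32^B$. If $m\ge(q+1)K^{h+1}$ and $\eta\ge a^{h/2}$, then for any $2^B$ members there is an instance with $C^*\le1$ on which every member needs time at least $(1-2/a)h$.*

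*Proof.* Take $b=q+1$, so that $m\ge4bK^h$. Run all members side by side, and divide time into stages $0,\dots,h-1$ of length $1-2/a$. At the start of stage $i$ we maintain a set $A_i$ of $N_i$ jobs with provisional size $a^i$, such that:

- in every run, each job of $A_i$ is unqueried and has received at most $a^{i-1}$ work;
- all jobs outside $A_i$ have their final sizes.

Initially $A_0$ contains all jobs.

Run stage $i$ with the current sizes. Call a job of $A_i$ *exposed* if some member has queried or completed it by the end of the stage. During the stage, machines of speed at most $a^i$ give any one job at most $a^i-2a^{i-1}$ work. To complete, a job of $A_i$ must therefore receive at least $a^{i-1}$ work from faster machines. By (2), each member completes at most $4a^2N_{i+1}$ jobs of $A_i$. Since $q\le N_{i+1}$, the number of exposed jobs is at most

$$2^B(4a^2+1)N_{i+1}\le(K-1)N_{i+1}=N_i-N_{i+1}.$$

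Choose $N_{i+1}$ unexposed jobs as $A_{i+1}$ and raise their sizes to $a^{i+1}$. No run changes up to the end of stage $i$, because no member has queried or completed these jobs. Each has received less than $a^i$ work in every run, so the invariant continues.

In the final instance, at most $N_i$ jobs have size $a^i$, so $C^*\le1$. The jobs of $A_h$ are unfinished in every run at time $(1-2/a)h$. □

This adversary loses its force when $B$ is large. We then replace it by a random instance on which each member succeeds with exponentially small probability.

**Lemma 5 (Bound for long advice).** *Let $K=96a^3h$, and suppose $\mu\ge K^{h+1}$ and $\eta\ge a^{h/2}$. There is a distribution on instances with $C^*\le1$ such that, for any $2^B$ members, with probability at least $3/4$ every member needs time at least $(1-3/a)h$.*

*Proof.* Take $b=4a(B+q+h+2)$. Then $b\ge48$ and $q\le b/4$. Also $4b\le48ah(B+q+1)\le K(B+q+1)$, so $m\ge4bK^h$.

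Draw the sizes independently, with $\Pr[p_j^*\ge a^i]=K^{-i}$ for $0\le i\le h$. Call the jobs of size $a^h$ *top jobs*. Call the instance *regular* if it has at least $b/2$ top jobs and, for every $i$, at most $2N_i$ jobs of size at least $a^i$. The number of jobs of size at least $a^i$ has mean $N_i$ and variance at most $N_i$. By Chebyshev's inequality, the instance is irregular with probability at most

$$\frac4b+\sum_{i=0}^h\frac1{N_i}\le\frac6b\le\frac18.$$

Regular instances have $C^*\le1$.

Fix a member. For $1\le i\le h$, *segment $i$* of a job is the processing that takes its received work from $a^{i-1}$ to $a^i$. The segment is *boosted* if machines faster than $a^i$ perform at least $a^{i-1}$ of it. A completed segment that is not boosted takes time at least $1-2/a$. Segment $h$ is never boosted.

For $i<h$, say that a job is *picked at $i$* if it completes a boosted segment $i$ by time $h$ without having been queried earlier. By (2), at most $n_i=4a^2hN_{i+1}$ jobs are picked at $i$, whatever the sizes. Let $Z_i$ count the top jobs picked at $i$.

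We claim that $Z_i$ is stochastically dominated by a binomial variable with $n_i$ trials and success probability $K^{i-h}$. To see this, first draw only $\min\{p_j^*,a^i\}$ for each job. Prepare two lists of independent samples from the size distribution conditioned on being at least $a^i$. The exact size of a job with $p_j^*\ge a^i$ does not affect the run until the job is queried or its work reaches $a^i$. At that moment, give it the next entry of the first list if it has just been picked at $i$, and the next entry of the second list otherwise. Break ties by job index.

Each entry is independent of everything revealed before it is used, so this generates the correct distribution of runs. At most $n_i$ entries of the first list are used, and each equals $a^h$ with probability $K^{i-h}$. This proves the claim.

The binomial variable has mean $4a^2hb/K=b/(24a)$. By (1),

$$\Pr[Z_i\ge b/(4a)]\le2^{-b/(4a)}\le2^{-B-h-2}.$$

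A union bound over all members and all $i$ shows that, except with probability $h2^{-h-2}\le1/8$, every member has $Z_i<b/(4a)$ for every $i$.

Suppose this event holds and the instance is regular, but some member finishes before time $(1-3/a)h$. Since $(1-1/a)(1-2/a)\ge1-3/a$, each top job has more than $h/a$ boosted segments in that run. At least $b/2-q\ge b/4$ top jobs are never queried. Hence $\sum_iZ_i>hb/(4a)$, a contradiction.

So with probability at least $3/4$ the instance is regular and every member is slow. Conditioning on regularity gives the required distribution. □

*Proof of Theorem 1.* Apply Lemma 4 if $2^B\le h$, and Lemma 5 otherwise. □

We turn to the algorithm. The important feature of the next lemma is that the number of colorings does not depend on $\alpha$.

**Lemma 6 (Balanced colorings).** *Let $w\ge2$ and $\alpha\ge w^2$ be integers, and let $U=2^{w^2}\alpha$. There are $w^5$ colorings $\chi_\sigma:\{1,\dots,U\}\to\{1,\dots,w\}$ with the following property. For every $y\in[0,1]^U$ and every real $\theta\ge\max\{\alpha,\sum_jy_j\}$, fewer than $w^3$ of the colorings have a color of total $y$-weight above $10\theta/w$.*

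*Proof.* Choose all colors independently and uniformly. Fix an integer $t$ with $\alpha\le t\le U$, a set $X$ of $t$ points, a set $\Sigma$ of $w^3$ seeds, and a color $c_\sigma$ for each $\sigma\in\Sigma$. Let

$$f(j)=|\{\sigma\in\Sigma:\chi_\sigma(j)=c_\sigma\}|.$$

The sum $\sum_{j\in X}f(j)$ is binomial with mean $w^2t$. By (1), it reaches $8w^2t$ with probability at most $2^{-8w^2t}$.

There are at most $(eU/t)^t\le2^{2w^2t}$ choices of $X$. There are at most $(w^6)^{w^3}\le2^{4w^4}\le2^{4w^2t}$ choices of seeds and colors. Since $\sum_{t\ge1}2^{-2w^2t}<1$, we can fix colorings such that $\sum_{j\in X}f(j)<8w^2t$ for all these choices.

Given $y$ and $\theta$, put $t=\min\{\lceil\theta\rceil,U\}$. Then $\max\{\alpha,\sum_jy_j\}\le t\le5\theta/4$. Suppose $w^3$ seeds each have a color of weight above $10\theta/w\ge8t/w$. The corresponding $f$ satisfies $\sum_jy_jf(j)>8w^2t$. But $0\le y_j\le1$ and $\sum_jy_j\le t$, so this sum is at most the sum of the $t$ largest values of $f$. That is a contradiction. □

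**Lemma 7 (Bound on the pipeline).** *Fix an instance and a guess $D\ge C^*$. For at least a $1-1/w$ fraction of the seeds, Algorithm 1 ends within time $\Gamma D$ and leaves at most $k$ jobs. If $w=2$, this holds for every seed.*

*Proof.* We first count levels and epochs. If $m_0<m$, the choice of $m_0$ gives

$$s_{m_0+1}<S(m_0+1)/k\le2S(m_0)/k.$$

Hence $S(m)\le(1+2m/k)S(m_0)$, which is also true when $m_0=m$. It follows that $H\le\Lambda/\log v$.

For $0<i<H$ we have $t_i>k$. We also have $t_i<m$, because $S(m)>2S(m_i)$ implies $S(m_i)<S(m)-S(m_i)\le ms_{m_i}$. These levels therefore meet at most $\Lambda/w^2+2$ epochs that have a base. Levels $0$ and $H$ account for at most two more epochs. Finally, $t_i\ge v^i$ and $v^2\ge w$, so at most four levels have $t_i<w^2$. The number $E$ of epochs thus satisfies

$$E\le\Lambda/w^2+8.$$

Next we bound the work at each level. Since $D\ge C^*$, an optimal schedule places all jobs of $R_i$, for $i\le H$, on machines with index below $m_i$. Their total size is at most $S(m_i-1)D$, where $S(0)=0$. In particular $|R_i|\le t_i$. So the algorithm never stops in step 2, and it ends with $|R_0|\le k$ jobs.

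By the definition of $m_{i+1}$ when $i<H$, and of $H$ when $i=H$, the total size of $R_{i+1}$ is at most $vS(m_i)D$. Put $y^i_j=\min\{p_j^*/x_i,1\}$ for $j\in R_{i+1}$, and $y^i_j=0$ otherwise. Then

$$\sum_jy^i_j\le vt_i.\tag{3}$$

The pool of level $i$ has total speed at least $S(m_i)/2$. All its machines are busy while any job of a test is waiting, and each run lasts at most $D$. Testing $G\subseteq R_{i+1}$ at level $i$ therefore takes time at most

$$D\left(1+\frac2{t_i}\sum_{j\in G}y^i_j\right).\tag{4}$$

By (3) and (4), step 1 of each epoch takes at most $(1+2v)D$.

Now consider a level $i$ handled in step 3 of an epoch $\{\ell,\dots,u\}$. Call it *bad* for $\sigma$ if some color has $y^i$-weight above $10vt_i/w$. The vector $y^i$ is supported on $R_u$. The set $R_u$, its numbering, and $y^i$ are determined by the instance and $D$, and do not depend on $\sigma$. We can therefore apply Lemma 6 with $\theta=vt_i$. It shows that level $i$ is bad for at most a $1/w^2$ fraction of the seeds.

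By Markov's inequality, at least a $1-1/w$ fraction of the seeds have at most $(H+1)/w$ bad levels. If $w=2$, then (3) shows that no level is ever bad.

Fix a seed with at most $(H+1)/w$ bad levels. Charge each slot $(1+20v/w)D$. By (4), this covers every test at a level that is not bad. The tests at one bad level exceed this charge by at most $2vD$ in total, by (3). Summing over epochs, the running time divided by $D$ is at most

$$\left(1+\frac{20v}{w}\right)(H+1+wE)+2vE+\frac{2v(H+1)}{w}\le\left(1+\frac{22v}{w}\right)(H+1)+23wE\le\Gamma.\qquad\square$$

The last jobs cost only a constant number of bits each.

**Lemma 8 (Four bits per job).** *Any known set of $k'\ge1$ jobs can be finished in time $4C^*$ using $4k'$ advice bits.*

*Proof.* Let the sizes be $\pi_1\ge\dots\ge\pi_{k'}$. Give the job of rank $j$ the class $\lfloor\log j\rfloor$, and let $\bar c=\lfloor\log k'\rfloor$. For each job in index order, the oracle encodes its class $c$ by $\bar c-c$ ones followed by a zero. This takes

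$$k'+\sum_{c<\bar c}2^c(\bar c-c)\le k'+2^{\bar c+1}\le3k'$$

bits. The scheduler sorts the jobs by increasing class. The job in position $j$ has true rank above $j/2$, so its size is at most $\pi'_j=\pi_{\lceil j/2\rceil}$. The list $\pi'$ uses each original job at most twice, so it has a schedule of length $C=2C^*$.

Assign $\pi'_1,\pi'_2,\dots$ consecutively to $M_1,M_2,\dots$, leaving $M_i$ once its load reaches $s_iC$. If item $j$ is due to go to $M_i$, the first $j$ items have total size above $S(i-1)C$. In the schedule of length $C$, one of them must use a machine of index at least $i$. Hence $M_i$ exists and $\pi'_j\le s_iC$. Every machine therefore finishes by time $2C=4C^*$.

The oracle marks the breakpoints of this assignment with $k'$ more bits. The scheduler applies them to its sorted list. □

*Proof of Theorem 2.* Let $z^*\ge0$ be the least integer with $D^*=2^{z^*/g}D_0\ge C^*$. Then $D^*\le2^{1/g}C^*$. The oracle sends $z_0=z^*\bmod g^2$ and a seed for which Lemma 7 succeeds at $D^*$.

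For $w=2$ this takes no bits, since $g=1$ and every seed works. Otherwise it takes $2\log g+5\log w\le B/2$ bits. The oracle then simulates the scheduler to find which jobs reach step 4, and sends the at most $B/2$ bits of Lemma 8.

The loop ends no later than the guess $D^*$, and successive guesses differ by a factor $2^g$. Step 2 therefore takes time at most

$$\frac{2^{1/g}}{1-2^{-g}}\,\Gamma C^*.\tag{5}$$

The other steps take at most $7C^*$ in total. Since $k\ge(B+q+1)/8$, we have $\Lambda\le\lambda+4$. The theorem follows with

$$1+\delta_w=\frac{2^{2/w}}{1-2^{-w/2}}\left[\left(1+\frac{22v}{w}\right)\frac{\log w}{\log v}+\frac{23\log w}{w}\right],$$

which tends to $1$. □

*Proof of Theorem 3.* We begin with the upper bounds. Let $w$ be the largest power of two not exceeding

$$\max\bigl\{2,\ \min\{2^{B/14},\ \lambda/\log^2\lambda\}\bigr\}.$$

Theorem 2 applies to this $w$. We have $\log w=\Omega(\nu)$ and $w=O(\lambda/\nu)$, so the ratio is $O(\lambda/\nu)$. Under the assumptions of (b), $\log w=(1-o(1))\log\lambda$ and $w=o(\lambda/\log\lambda)$. The ratio is then at most $(1+o(1))\lambda/\log\lambda$.

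The bound $O(1+\log\eta)$ is due to Zhao, Li, and Zomaya (2022). With unrestricted computation, their doubling argument is short. In round $i=1,2,\dots$, each unfinished job has size at least $2^{i-1}p_j/\eta$. Take an optimal schedule for these lower bounds and double the time allotted to each job. A round takes at most $2C^*$, and $\max\{1,\lceil2\log\eta\rceil\}$ rounds finish all jobs. The scheduler uses whichever of the two algorithms has the better guarantee.

For the lower bound in (a), take

$$a=4,\qquad h=\lfloor\min\{\log\eta,\ \lambda/(56\nu)\}\rfloor.$$

If $h=0$, the bound $\rho\ge1$ suffices. Otherwise $\lambda\ge56$, and the number $K$ of Theorem 1 satisfies $\log K\le13+\nu\le14\nu$. Thus

$$(h+1)\log K\le28h\nu\le\lambda/2\le\log\mu.$$

Also $\eta\ge2^h=a^{h/2}$. Theorem 1 gives $\rho\ge h/4$.

For the lower bound in (b), fix any integer $a\ge4$ and take $h=\lfloor\lambda/\log\lambda\rfloor-2$. For large $\lambda$ we have $K\le96a^3h\le\lambda$, so

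$$(h+1)\log K\le\lambda-\log\lambda\le\log\mu.$$

The assumption on $\eta$ eventually gives $\eta\ge a^{h/2}$. Hence $\rho\ge(1-3/a-o(1))\lambda/\log\lambda$. Since $a$ is arbitrary, (b) follows. □

We close the analysis with three consequences.

**Remark 9 (Incorrect advice).** Two schedulers can be combined at a constant-factor loss. Obtain $D_0$ as in Algorithm 2, and run each scheduler afresh for time $D_0,2D_0,4D_0,\dots$. If the better one has makespan $T$, the combination finishes by $C^*+8T$. Repeated runs ask the same queries.

Combine the scheduler of Theorem 3(a) with the one for $B=q=0$. The result keeps the bound of Theorem 3(a) when the advice is correct. It is $O(1+\min\{\log\eta,\log m\})$-competitive for arbitrary advice.

**Remark 10 (Few predictions).** Suppose there is no advice, and predictions with error $\eta$ can be requested for only $q$ adaptively chosen jobs. The optimal deterministic ratio is then

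$$\Theta\left(\log\left(4+\frac m{q+1}\right)+\min\{\log\eta,\log m\}\right).$$

Both $\rho(m,\infty,0,q)$ and $\rho(m,\eta,0,0)$ are lower bounds in this model. For the upper bound, use Algorithm 2 with $B=0$ and $w=2$. In step 3, request predictions instead of exact sizes, and finish those jobs with the scheduler for $B=q=0$.

**Remark 11 (Random bits).** Suppose the scheduler has predictions and $r$ fair random bits, but no advice or queries, so that $\lambda=\log(4+m)$. Its optimal expected ratio against an oblivious adversary is

$$\Theta\left(1+\min\left\{\log\eta,\ \frac{\lambda}{\min\{r+1,\log\lambda\}}\right\}\right).$$

For the upper bound, choose $w$ as in the proof of Theorem 3 with $r$ in place of $B$. Run Algorithm 2 with $k=g=1$ and a random seed, or a fixed seed if $w=2$. By Lemma 7 and (5), the ratio is $O(\lambda/\log w+w)$ with probability at least $1-1/w$. Remark 9 caps the ratio at $O(\lambda)$, so failures add only $O(\lambda/w)$ to the expectation.

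For the lower bound, choose $a$ and $h$ as in the proof of Theorem 3(a), with $\nu=\min\{r+1,\log\lambda\}$. If $2^r\le h$, apply Lemma 4 to the $2^r$ outcomes of the bits. Otherwise apply Lemma 5 with $B=q=0$ to each outcome and average. Thus, up to $\log\log m$ bits, coin flips are as useful as an oracle, within a constant factor.

## Conclusion

We determined, up to a constant factor, the best deterministic competitive ratio for non-clairvoyant makespan on related machines in terms of the prediction error, the advice length, and the number of size queries. When $\log\eta\le\log m/\log\log m$, the guarantee of Zhao, Li, and Zomaya remains optimal up to a constant factor even with $m^{1-\varepsilon}$ further bits and queries. When predictions are poor, $O(\log\log m)$ bits save a factor $\Theta(\log\log m)$, and a constant ratio requires $B+q=\Omega(m)$.

Two questions remain. We have not found the leading constant when $B=o(\log\log m)$. Also, our colorings come from a probabilistic existence argument, and we have not given a polynomial-time scheduler with the same guarantees for all parameters.

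## References

Albers, S.; and Hellwig, M. 2017. Online Makespan Minimization with Parallel Schedules. *Algorithmica*, 78(2): 492–520.

Angelopoulos, S.; Dürr, C.; Jin, S.; Kamali, S.; and Renault, M. 2020. Online Computation with Untrusted Advice. In *ITCS*.

Bampis, E.; Kononov, A.; Lucarelli, G.; and Pascual, F. 2023. Non-Clairvoyant Makespan Minimization Scheduling with Predictions. In *ISAAC*.

Benomar, Z.; and Perchet, V. 2024. Non-clairvoyant Scheduling with Partial Predictions. arXiv:2405.01013.

Boyar, J.; Favrholdt, L. M.; Kudahl, C.; Larsen, K. S.; and Mikkelsen, J. W. 2016. Online Algorithms with Advice: A Survey. *SIGACT News*, 47(3): 93–129.

Chen, T.; and Tan, Z. 2025. Tighter Bounds on Non-clairvoyant Parallel Machine Scheduling with Prediction to Minimize Makespan. arXiv:2504.10945.

Leighton, F. T.; Maggs, B. M.; and Rao, S. B. 1994. Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps. *Combinatorica*, 14(2): 167–186.

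Mikkelsen, J. W. 2016. Randomization Can Be as Helpful as a Glimpse of the Future in Online Computation. In *ICALP*.

Mitzenmacher, M.; and Upfal, E. 2005. *Probability and Computing*. Cambridge University Press.

Nisan, N.; and Zuckerman, D. 1996. Randomness Is Linear in Space. *Journal of Computer and System Sciences*, 52(1): 43–52.

Radhakrishnan, J.; and Ta-Shma, A. 2000. Bounds for Dispersers, Extractors, and Depth-Two Superconcentrators. *SIAM Journal on Discrete Mathematics*, 13(1): 2–24.

Shmoys, D. B.; Wein, J.; and Williamson, D. P. 1995. Scheduling Parallel Machines On-Line. *SIAM Journal on Computing*, 24(6): 1313–1331.

Xiao, J.; Chen, T.; and Tan, Z. 2026. Online Scheduling with Predicted Order of Processing Times. arXiv:2611.37623.

Zhao, T.; Li, W.; and Zomaya, A. Y. 2022. Uniform Machine Scheduling with Predictions. In *ICAPS*.
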